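# Stochastic ordering of queues and risk processes with mixed Erlang dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare single server queues, and the dual risk processes, that differ only in the dependence between a service requirement and the next inter-arrival time. We give a Schur-concavity criterion under which the waiting times are ordered in the usual stochastic order. Under a stronger criterion, one coupling orders them at all stable server speeds simultaneously. For mixed Erlang pairs whose two phase counts are distributed as $M$, with $\mathbb EM<\infty$, such a coupling always places the pair with a common count below the independent pair. It places the independent pair below the antithetic pair if $M$ is uniform or, more generally, symmetric with $i\,\mathbb P(M=i)/\mathbb P(M\le i)$ nonincreasing. For the latter comparison at one speed, a symmetric $M$ with a log-concave distribution function suffices, but symmetry alone does not. The coupling also orders ruin probabilities under concave premium income and under proportional reinsurance, given positive safety loadings.

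## 1. Introduction

This paper is about the effect on a single server queue of dependence between a service requirement $B$ and the following inter-arrival time $A$. Positive dependence should reduce waiting, because a large job is then followed by a long pause. We ask how strong this effect is. Can two such systems be coupled so that one has the smaller waiting time *at every server speed at once*? For an insurer, this would mean that the ranking of two dependence structures depends neither on the initial capital, nor on the premium rate, nor on the proportions in which claims are shared with reinsurers.

The question is prompted by Badila, Boxma and Resing [2]. They consider three pairs built from a random number of phases $M$. In $(A,B)_+$ both components are Erlang with the same $M$ phases. In $(A,B)_0$ the two counts are independent copies of $M$. In $(A,B)_-$ they are $M$ and $K+1-M$. For symmetric $M$ they prove that the three differences $A-B$ are convexly ordered, and they deduce an ordering of the waiting times ([2], Theorem 4 and Proposition 2). As the mean waiting times differ, that ordering is to be read as the increasing convex order. It compares integrated tails, and does not compare delay probabilities or percentiles.

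In the queueing literature, Müller [8] had obtained an increasing convex comparison for general pairs ordered by positive dependence. The usual stochastic order is harder to reach. The increments of the underlying random walks have equal means, so they cannot be stochastically ordered unless they have the same law. Comparisons of this kind are known for $M/G/1$ and $GI/M/1$ queues, where explicit formulas are available; see Rolski and Stoyan [11].

On the insurance side, the ruin functions plotted in [2] for uniform $M$ appear to be ordered pointwise. In a later paper [3], the same authors report a similar numerical observation for the joint ruin functions of two lines under proportional reinsurance. We know of no proof of either observation, and of no earlier study of the simultaneous coupling.

Our *main contributions* are as follows.

(i) For two pairs with densities and equal marginals, we give conditions on the distribution functions of their partial sums that yield the usual stochastic order at each speed, and stronger conditions that yield a coupling for all speeds (Theorem 1).

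(ii) The coupling exists between $(A,B)_+$ and $(A,B)_0$ for every $M$ with finite mean. Between $(A,B)_0$ and $(A,B)_-$ it exists for a class of symmetric $M$ that contains the uniform laws. The order at each speed holds for every symmetric $M$ with a log-concave distribution function (Theorem 2).

(iii) We deduce orderings of workloads and ruin probabilities. For uniform $M$ these prove the orderings suggested by the computations in [2] and [3] mentioned above (Corollary 1).

(iv) Symmetry of $M$, the hypothesis of [2], does not suffice for the usual stochastic order. Symmetry and log-concavity together do not suffice for the coupling at finite horizons (Propositions 2 and 3).

The proofs use the decomposition of a random walk along its concave majorant, due to Spitzer [12] and Baxter [5]; see also Abramson and Pitman [1]. The comparison of $(A,B)_0$ with $(A,B)_-$ is related to Proschan's peakedness theorem [9], which compares linear combinations of symmetric log-concave variables without the Erlang noise.

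Section 2 describes the model and proves the general criterion. Section 3 treats the mixed Erlang pairs, and Section 4 the workload and the insurance model. Section 5 contains further examples and the counterexamples. Quoted theorems and auxiliary lemmas are in the Appendix.

## 2. Model description and comparison of the waiting times

Let $(A_i,B_i)$ be i.i.d. copies of a pair $(A,B)$ with finite means and a density on $(0,\infty)^2$. We choose units so that $\mathbb EA=\mathbb EB$. A server of speed $c$ then has load $\rho=1/c$, and the queue is stable for $c>1$. Write $A^{(k)},B^{(k)}$ for the partial sums, and put
$$Z_n(c):=\max_{0\le k\le n}\big(B^{(k)}-cA^{(k)}\big),\qquad Z_\infty(c):=\lim_{n\to\infty}Z_n(c).$$
By Lindley's recursion and time reversal, $Z_n(c)/c$ is distributed, jointly in $c$, as the waiting time of customer $n+1$ in an initially empty system. The steady-state waiting time $W$ is distributed as $Z_\infty(c)/c$.

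Let $(\tilde A,\tilde B)$ be a second such pair, **with the same marginals**. Its quantities carry a tilde. As usual, $X\le_{st}Y$ means that $\mathbb P(X>u)\le\mathbb P(Y>u)$ for all $u$.

**Definition 1.** We write $(A,B)\preceq_{\rm each}(\tilde A,\tilde B)$ if $Z_n(c)\le_{st}\tilde Z_n(c)$ for each $c>1$ and each $n\le\infty$. We write $(A,B)\preceq_{\rm all}(\tilde A,\tilde B)$ if, for each $n\le\infty$, the random functions $Z_n$ and $\tilde Z_n$ can be coupled so that almost surely
$$Z_n(c)\le\tilde Z_n(c)\quad\text{for all }c>1.$$

The coupling may depend on $n$. Finite horizons are counted in customers or claims, not in calendar time.

**The dependence conditions:** For $n\ge1$ let
$$D_n(a,b):=\mathbb P(A^{(n)}\le a,B^{(n)}\le b)-\mathbb P(\tilde A^{(n)}\le a,\tilde B^{(n)}\le b).$$
We use two properties of a function $D$ on $[0,\infty)^2$:
$$D(a-h,b+h)\le D(a,b)\qquad\text{for }0\le h\le a\le b,\tag{S}$$
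$$D(a/t,\,tb)\le D(a,b)\qquad\text{for }0<a\le b,\ t\ge1.\tag{G}$$
A symmetric function with property (S) is called *Schur-concave*, and (G) is the multiplicative analogue. Since $D_n(0,\cdot)=0$, property (S) implies $D_n(a,b)\ge0$ for $a\le b$.

**Theorem 1.**

*a) If every $D_n$ satisfies (S), then $(A,B)\preceq_{\rm each}(\tilde A,\tilde B)$.*

*b) If every $D_n$ is continuously differentiable on $(0,\infty)^2$ and satisfies (S) and (G), then $(A,B)\preceq_{\rm all}(\tilde A,\tilde B)$.*

*Proof.* By Lemma A.1, for finite $n$ the function $Z_n$ is distributed as a mixture of sums of independent functions of the form
$$c\mapsto\big(B^{(l)}-cA^{(l)}\big)^+ .\tag{1}$$
The mixing weights are the same for both pairs. For finite $n$ it therefore suffices to compare the functions (1) for each $l$. Fix $l$ and write $D=D_l$.

a) Put $S=B^{(l)}-cA^{(l)}$. We have
$$(S-x)^+=c\int_0^\infty 1_{\{A^{(l)}\le a,\ B^{(l)}>x+ca\}}\,da .$$
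Since the marginals agree, this gives a Hoeffding-type identity (cf. Tchen [13]):
$$\delta(x):=\mathbb E(\tilde S-x)^+-\mathbb E(S-x)^+=c\int_0^\infty D(a,x+ca)\,da .$$
For $x,h\ge0$, a change of variable and (S) yield
$$\delta\big(x+(1+c)h\big)=c\int_h^\infty D(a-h,x+ca+h)\,da\le c\int_h^\infty D(a,x+ca)\,da\le\delta(x).$$
So $\delta$ is nonincreasing on $[0,\infty)$. Its right derivative is $\mathbb P(S>x)-\mathbb P(\tilde S>x)$, and hence $S^+\le_{st}\tilde S^+$. This settles finite $n$. The case $n=\infty$ follows by monotone convergence.

b) We first compare the probabilities of lying above a curve
$$\gamma(a)=\min_{1\le k\le m}\max(a+x_k,\ r_ka),\qquad x_k\ge0,\ r_k\ge1.\tag{2}$$
Such a curve is continuous and piecewise linear, and $1\le\gamma'(a)\le\gamma(a)/a$ on each piece. For $0<s<t$,
$$\mathbb P\big(s<A^{(l)}\le t,\,B^{(l)}\le\gamma(A^{(l)})\big)-\mathbb P\big(s<\tilde A^{(l)}\le t,\,\tilde B^{(l)}\le\gamma(\tilde A^{(l)})\big)=\int_s^t(\partial_aD)(a,\gamma(a))\,da.\tag{3}$$
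Indeed, (3) is immediate for step functions. It extends to $\gamma$ by uniform approximation on $[s,t]$, because $\partial_aD$ is continuous and the graph of $\gamma$ has probability zero.

For $a\le b$, (S) gives $\partial_aD\ge\partial_bD$, and (G) gives $\partial_aD\ge(b/a)\,\partial_bD$. By linearity, $\partial_aD\ge\sigma\,\partial_bD$ for every $\sigma\in[1,b/a]$. With $\sigma=\gamma'(a)$ we obtain
$$2(\partial_aD)(a,\gamma(a))\ge\frac{d}{da}\big[D(a,\gamma(a))\big].$$
Thus (3) is at least $\frac12[D(t,\gamma(t))-D(s,\gamma(s))]\ge-\frac12\mathbb P(A^{(l)}\le s)$. Letting $s\downarrow0$ and $t\uparrow\infty$ gives
$$\mathbb P\big(B^{(l)}>\gamma(A^{(l)})\big)\le\mathbb P\big(\tilde B^{(l)}>\gamma(\tilde A^{(l)})\big).\tag{4}$$

Next consider the random vector
$$U:=\Big(\big(B^{(l)}-A^{(l)}\big)^+,\ \max\big(B^{(l)}/A^{(l)},1\big)\Big).$$
Let $O$ be a finite union of quadrants $(x_k,\infty)\times(r_k,\infty)$. If $(0,1)\in O$, then $U$ and $\tilde U$ always belong to $O$. Otherwise $\{U\in O\}=\{B^{(l)}>\gamma(A^{(l)})\}$, where $\gamma$ is the curve (2) with parameters $\max(x_k,0)$ and $\max(r_k,1)$, and (4) applies. In both cases $\mathbb P(U\in O)\le\mathbb P(\tilde U\in O)$.

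Every open upper set of $\mathbb R^2$ is an increasing union of such sets $O$. By Theorem A.1 we can therefore couple the two vectors so that $U\le\tilde U$ componentwise. For $c>1$, the value of (1) is $0$ if $U=(0,1)$. Otherwise $U=(x,r)$ with $x>0$ and $r>1$, and the value is
$$x\Big(1-\frac{c-1}{r-1}\Big)^+ .$$
This is nondecreasing in $x$ and in $r$. So the coupling orders the functions (1) for all $c>1$ at once, which settles finite $n$.

Finally, restrict the functions to rational $c>1$. In the product topology, $Z_n\to Z_\infty$ and $\tilde Z_n\to\tilde Z_\infty$ in distribution. The couplings for finite $n$ are therefore tight. Any subsequential limit is a coupling of $Z_\infty$ and $\tilde Z_\infty$, and it is ordered because the order relation is closed. Both functions are convex and finite on $(1,\infty)$, hence continuous, so the inequality extends to all $c>1$. ∎

## 3. The mixed Erlang pairs

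For positive integer-valued $I,J$, let $\mathrm{Erl}(I,J)$ denote the pair whose components, given $(I,J)$, are independent Erlang variables with $I$ and $J$ phases. We take both phase rates equal to $1$. Other rates amount to a change of units, which is absorbed in $c$.

Let $M$ be positive and integer-valued with finite mean, and let $M_1,M_2$ be independent copies of it. We call $M$ *symmetric* if $M\stackrel d=K+1-M$ for some integer $K$. The pairs of [2] are
$$(A,B)_+=\mathrm{Erl}(M,M),\qquad(A,B)_0=\mathrm{Erl}(M_1,M_2),\qquad(A,B)_-=\mathrm{Erl}(M,K+1-M).$$
With $f(i)=\mathbb P(M=i)$ and $F(i)=\mathbb P(M\le i)$, we consider the conditions
$$f(i)/F(i)\ \text{ is nonincreasing on }\{i:F(i)>0\},\tag{R0}$$
$$i\,f(i)/F(i)\ \text{ is nonincreasing on }\{i:F(i)>0\}.\tag{R1}$$
Condition (R0) says that $F$ is log-concave, that is, $F(i)F(j+1)\le F(i+1)F(j)$ for $i\le j$. It follows from (R1), and also from log-concavity of $f$.

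The uniform law on $\{k,\dots,k'\}$, $k\ge1$, satisfies (R1), since the ratio is $i/(i-k+1)$ on the support and $0$ beyond it. By Lemma A.2, so does any sum of independent uniform variables of this kind.

**Theorem 2.**

*a) For every $M$, $(A,B)_+\preceq_{\rm all}(A,B)_0$. More generally, $(A,B)_+\preceq_{\rm all}\mathrm{Erl}(I,J)$ for every exchangeable $(I,J)$ with $I\stackrel d=M$.*

*b) If $M$ is symmetric and satisfies (R0), then $(A,B)_0\preceq_{\rm each}(A,B)_-$.*

*c) If $M$ is symmetric and satisfies (R1), then $(A,B)_0\preceq_{\rm all}(A,B)_-$.*

The proof transfers (S) and (G) to the phase counts by means of the next lemma. Its first assertion is a case of the preservation theorem of Proschan and Sethuraman [10]. Put $p_i(a)=e^{-a}a^i/i!$.

**Lemma 1.** *Let $d$ be a bounded symmetric array on $\{0,1,\dots\}^2$, and let $D(a,b)=\sum_{i,j}d(i,j)p_i(a)p_j(b)$. Then $D$ is smooth and symmetric. It satisfies (S) if*
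$$d(i,j+1)\le d(i+1,j)\qquad\text{for }0\le i<j,\tag{5}$$
*and it satisfies (G) if*
$$j\,[d(i,j)-d(i,j-1)]\le i\,[d(i,j)-d(i-1,j)]\qquad\text{for }0\le i<j,\tag{6}$$
*where the right-hand side is $0$ for $i=0$.*

*Proof.* Termwise differentiation is allowed because $d$ is bounded. We have $p_i'=p_{i-1}-p_i$, with $p_{-1}=0$, and $ap_i'(a)=ip_i(a)-(i+1)p_{i+1}(a)$. Hence $\partial_aD-\partial_bD$ and $a\,\partial_aD-b\,\partial_bD$ both have the form $\sum e(i,j)p_i(a)p_j(b)$. Here $e(i,j)$ is the right-hand side minus the left-hand side of (5), respectively (6), now taken for all $i,j\ge0$.

In both cases $e(j,i)=-e(i,j)$, so the sum equals
$$\sum_{i<j}e(i,j)\,\big[p_i(a)p_j(b)-p_j(a)p_i(b)\big].$$
For $a\le b$ every term is nonnegative. Integration along the paths in (S) and (G) completes the proof. ∎

*Proof of Theorem 2.* The sum of $n$ independent copies of $\mathrm{Erl}(I,J)$ is $\mathrm{Erl}(I_n,J_n)$, where $(I_n,J_n)$ is the sum of the phase counts. An Erlang variable with $k$ phases is at most $a$ with probability $\sum_{i\ge k}p_i(a)$. Therefore
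$$\mathbb P(A^{(n)}\le a,B^{(n)}\le b)=\sum_{i,j}\mathbb P(I_n\le i,J_n\le j)\,p_i(a)p_j(b).$$
So $D_n$ has the form in Lemma 1, with $d$ the difference of the joint distribution functions of the summed counts. All the pairs of counts are exchangeable, so $d$ is symmetric. By Theorem 1 it remains to check (5) in part b), and both (5) and (6) in parts a) and c).

a) For $i\le j$,
$$d(i,j)=\mathbb P(I_n\le i)-\mathbb P(I_n\le i,J_n\le j)=\mathbb P(I_n\le i,\ J_n>j).$$
On this region $d$ is nondecreasing in $i$ and nonincreasing in $j$. This gives (5). It also gives (6), whose left-hand side is nonpositive and whose right-hand side is nonnegative.

b) Let $T$ be the sum of $n$ independent copies of $M$, with mass function $f_n$, distribution function $F_n$ and tail $\bar F_n=1-F_n$. Put $N=n(K+1)$. By symmetry, $\bar F_n(i)=F_n(N-1-i)$. By Lemma A.2, $F_n$ is log-concave, and hence so is $\bar F_n$.

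The summed antithetic counts are $(T,N-T)$, with distribution function $(F_n(i)+F_n(j)-1)^+$. Thus
$$d(i,j)=\begin{cases}F_n(i)F_n(j),& i+j\le N-1,\\ \bar F_n(i)\bar F_n(j),& i+j\ge N-1,\end{cases}\tag{7}$$
and the two expressions agree when $i+j=N-1$. The two points in (5) have the same coordinate sum. So (5) is the log-concavity of $F_n$ or of $\bar F_n$.

c) Since (R1) implies (R0), inequality (5) holds by part b). Let $i<j$. If $i+j\le N-1$, the first line of (7) applies to all terms of (6), which becomes
$$j\,f_n(j)F_n(i)\le i\,f_n(i)F_n(j).$$
This holds because $T$ satisfies (R1), by Lemma A.2. If $i+j\ge N$, the second line applies to all terms, and (6) becomes
$$i\,f_n(i)\bar F_n(j)\le j\,f_n(j)\bar F_n(i).$$
Log-concavity gives $\bar F_n(i-1)\bar F_n(j)\le\bar F_n(i)\bar F_n(j-1)$, that is, $f_n(i)\bar F_n(j)\le f_n(j)\bar F_n(i)$. As $i<j$, the inequality follows. ∎

**Remark 1.** For uniform $M$, the couplings in a) and c) can be combined by making the two outer systems conditionally independent given the middle one. The steady-state waiting times then satisfy, almost surely,
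$$W_+(c)\le W_0(c)\le W_-(c)\qquad\text{for all }c>1 .$$

## 4. The workload and the dual insurance process

In the dual Sparre Andersen model, $B_i$ is a claim, $A_i$ is the preceding inter-claim time and $c$ is the premium rate. The ordinary ruin probability with capital $u\ge0$ is $\Psi_0(u)=\mathbb P(Z_\infty(c)>u)$. Let $\Psi(u)$ be the delayed ruin probability, for the process started in stationarity, and let $V$ be the steady-state workload. It is shown in [2], Theorem 2 and Section 4, without use of the rationality of the transform, that
$$\Psi(u)=\mathbb P(V>u)=\rho\,\mathbb P\big(Z_\infty(c)+B^{res}>u\big).\tag{8}$$
Here $B^{res}$ is independent of $Z_\infty(c)$ and has density $\mathbb P(B>x)/\mathbb EB$.

**Corollary 1.** *If $(A,B)\preceq_{\rm each}(\tilde A,\tilde B)$, then for all $c>1$ and $u\ge0$,*
$$\Psi_0(u)\le\tilde\Psi_0(u),\qquad\Psi(u)\le\tilde\Psi(u),\qquad V\le_{st}\tilde V.$$
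*If $(A,B)\preceq_{\rm all}(\tilde A,\tilde B)$, then the following probabilities are also no larger for $(A,B)$ than for $(\tilde A,\tilde B)$:*

*a) the ruin probability when the initial capital plus the premium received by time $t$ is a concave function $\pi(t)$, with $\pi(0)\ge0$ and $\lim_{t\to\infty}\pi(t)/t>1$;*

*b) for any $k\le m$, the probability that at least $k$ out of $m$ lines are eventually ruined, when line $r$ pays a fraction $\alpha_r>0$ of every claim and has capital $u_r\ge0$ and premium rate $c_r>\alpha_r$.*

*Proof.* The first assertion follows from Definition 1 and (8), since $B^{res}$ has the same law in both models.

In a), $\pi$ is on $(0,\infty)$ the infimum of countably many supporting lines $u_r+c_rt$, with $u_r\ge0$ and $c_r>1$. Ruin is the event $\bigcup_r\{Z_\infty(c_r)>u_r\}$. In b), line $r$ is ruined exactly when $Z_\infty(c_r/\alpha_r)>u_r/\alpha_r$. In both cases the event in question is increasing in the function $Z_\infty$. ∎

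## 5. Examples and counterexamples

For Schur-concave densities, the hypothesis of Theorem 1a) need only be checked for $n=1$.

**Proposition 1.** *If the two pairs have Schur-concave densities $g,\tilde g$ and $D_1$ satisfies (S), then $(A,B)\preceq_{\rm each}(\tilde A,\tilde B)$.*

*Proof.* The function $D_1$ is bounded, symmetric and, by (S), nonnegative. Telescoping gives
$$D_n=\sum_{k=0}^{n-1}D_1*g^{*k}*\tilde g^{*(n-1-k)}.$$
Every term is Schur-concave by Theorem A.2, so Theorem 1a) applies. ∎

Below we use that $H(a)H(b)$ is Schur-concave whenever $H$ is log-concave.

**Examples:**

**1.** Kibble and Moran's bivariate gamma law ([2], Example 1) is $(A,B)_+$ with a negative binomial $M$. By Theorem 2a), it lies below its independent version in the order $\preceq_{\rm all}$.

**2.** Take Cheriyan and Ramabhadran's pair $(X_0+X_1,X_0+X_2)$ ([2], Example 2), with independent Erlang terms, in the case where $X_1$ and $X_2$ have the same density $h$. Its density $\mathbb E[h(a-X_0)h(b-X_0)]$ is Schur-concave. So is that of its independent version, because $X_0+X_1$ has a log-concave density. Moreover, $D_1$ is the convolution of the Schur-concave functions $h(a)h(b)$ and $\mathbb P(X_0\le a\wedge b)\,\mathbb P(X_0>a\vee b)$. Hence the pair lies below its independent version in the order $\preceq_{\rm each}$.

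**3.** Let $M$ be symmetric with a log-concave mass function. For $\theta\in[-1,1]$, use $(A,B)_0$ with probability $1-|\theta|$, and otherwise use $(A,B)_+$ or $(A,B)_-$ according to the sign of $\theta$. The density of $\mathrm{Erl}(I,J)$ has the form in Lemma 1, with $d(i,j)=\mathbb P(I=i+1,J=j+1)$. This array satisfies (5) in all three cases: trivially for the common count, by log-concavity for independent counts, and by symmetry and unimodality for antithetic counts.

For $\theta>\tilde\theta$, the function $D_1$ is a nonnegative combination of those treated in Theorem 2a) and b). So the ruin probability is nonincreasing in $\theta\in[-1,1]$, at every capital and every stable load.

**4.** The Farlie–Gumbel–Morgenstern law with unit exponential marginals has density
$$e^{-a-b}\big[1+\theta(2e^{-a}-1)(2e^{-b}-1)\big].$$
For $\theta\in[0,1]$ this is Schur-concave, by convexity of $e^{-a}$. We have $D_1(a,b)=(\theta-\tilde\theta)H(a)H(b)$, where $H(a)=e^{-a}(1-e^{-a})$ is log-concave. So the ruin probability is nonincreasing in $\theta\in[0,1]$, at every capital and every stable load.

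**The role of the assumptions.** We now show that (R0) cannot be omitted from Theorem 2b), and cannot replace (R1) in Theorem 2c).

**Proposition 2.** *There are a symmetric $M$ and a $u>0$ such that, at load $\rho=1/2$, the steady-state waiting times satisfy $\mathbb P(W_0>u)>\mathbb P(W_->u)$.*

*Proof.* Let $\xi,\xi'$ be independent, with values $0,1,2,3$ and probabilities $\epsilon,w,w,\epsilon$, where $\epsilon=0.01$ and $w=0.49$. The count $M=1+L\xi$ is symmetric, with $K=3L+1$. As $L\to\infty$, the increment $(B-2A)/L$ converges in $L^1$ to $\xi'-2\xi$ in the independent case, and to $3-3\xi$ in the antithetic case. Both limits are integer-valued with mean $-3/2$. By Lemma A.3, $\mathbb P(Z_\infty(2)>L/2)$ converges to the probability that the limiting walk ever becomes positive. Call these probabilities $\eta_0$ and $\eta_-$.

In units of $3$, the antithetic walk has steps $1,0,-1,-2$. Hence $\eta_-<1$ and
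$$\eta_-=\epsilon+w\eta_-+w\eta_-^2+\epsilon\eta_-^3 .$$
Removing the root $1$ gives $\epsilon\eta_-^2+\eta_-/2=\epsilon$. So $\eta_-<0.02$.

A step of the independent walk equals $0$ with probability at least $w^2$, and equals $-1$ with probability at least $w^2$. It is at least $1$ with probability at least $3\epsilon w$, and at least $2$ with probability at least $\epsilon w$. Ignoring zero steps, the walk becomes positive if its first step is positive, or if its first step is $-1$ and its second is at least $2$. Therefore
$$\eta_0\ge\frac{3\epsilon w}{1-w^2}+\frac{\epsilon w^3}{(1-w^2)^2}>0.021 .$$
The claim follows with $L$ large and $u=L/4$. ∎

**Proposition 3.** *There is a symmetric $M$ with a log-concave mass function for which $(A,B)_0\preceq_{\rm all}(A,B)_-$ fails at the horizon $n=1$.*

*Proof.* Let $X,X'$ be independent with density $h(a)=\kappa e^{-3|a-1|}$ on $[0,2]$, where $\kappa=3/(2(1-e^{-3}))$. Using $2-y\le2e^{-y/2}$, we find
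$$C:=2\int_0^2\min(a,1)\,h(a)^2\,da=2\kappa^2\int_0^1(2-y)e^{-6y}\,dy\le\frac{12\,\kappa}{13(1-e^{-3})}<\kappa .$$
Put $r=(1+\epsilon)/(1-\epsilon)$ and $\gamma(a)=\min(a+2\epsilon,ra)$. Then $\gamma(1-\epsilon)=1+\epsilon$, and $\gamma(a)-a=2\epsilon\min(a,1)+O(\epsilon^2)$ uniformly on $[0,2]$. As $\epsilon\downarrow0$,
$$\mathbb P(X'>\gamma(X))=\tfrac12-C\epsilon+o(\epsilon),\qquad\mathbb P(2-X>\gamma(X))=\mathbb P(X<1-\epsilon)=\tfrac12-\kappa\epsilon+o(\epsilon).$$
Fix $\epsilon$ so small that the first probability is the larger.

Let $\mathbb P(M=i)$ be proportional to $h(i/L)$ for $1\le i\le2L-1$. This law is symmetric and log-concave. As $L\to\infty$, the pairs $(A,B)_0/L$ and $(A,B)_-/L$ converge in distribution to $(X,X')$ and $(X,2-X)$. Neither limit charges the graph of $\gamma$. So for large $L$ the event
$$\{B/L>\gamma(A/L)\}=\{Z_1(1)>2\epsilon L\}\cup\{Z_1(r)>0\}$$
is strictly more likely for the independent pair. This event is increasing in $Z_1$, and an ordered coupling on $c>1$ would extend to $c=1$ by continuity. Hence no such coupling exists. ∎

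**Remark 2.** By Theorem 2b), the pairs in Proposition 3 are ordered at each speed. So $\preceq_{\rm all}$ is strictly stronger than $\preceq_{\rm each}$. We do not know whether symmetry and (R0) suffice for the coupling at $n=\infty$ alone.

## APPENDIX

**Theorem A.1** (Strassen; see [6]). *Random vectors $U,\tilde U$ in $\mathbb R^2$ can be coupled with $U\le\tilde U$ componentwise if $\mathbb P(U\in O)\le\mathbb P(\tilde U\in O)$ for all closed upper sets $O$.*

It suffices to check open upper sets, since a closed upper set is the decreasing intersection of its open $1/k$-neighbourhoods.

**Theorem A.2** (Marshall and Olkin [7]). *Let two nonnegative functions on $[0,\infty)^2$, extended by zero, be Schur-concave, with one bounded and the other integrable. Then their convolution is Schur-concave.*

The next lemma is the classical decomposition of [12, 5, 1]. We include a proof because we need it jointly in $c$.

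**Lemma A.1.** *Choose a composition $(l_1,\dots,l_m)$ of $n$ into positive parts with probability $1/(m!\,l_1\cdots l_m)$. Given it, let $(a_r,b_r)$, $r\le m$, be independent and distributed as $(A^{(l_r)},B^{(l_r)})$. Then the function $Z_n$ has the same law as $c\mapsto\sum_{r\le m}(b_r-ca_r)^+$.*

*Proof.* Consider the least concave majorant of the points $(A^{(k)},B^{(k)})$, $0\le k\le n$. Its slopes decrease, so $Z_n(c)$ is the sum of $(b-ca)^+$ over the increments $(a,b)$ of its faces.

Almost surely, sums of steps over disjoint nonempty index sets have different slopes. The faces consist of $l_1,\dots,l_m$ steps exactly when the corresponding blocks have decreasing chord slopes and the interior points of each block lie strictly below its chord.

In a block of $l$ steps with chord slope $\sigma$, the partial sums of $B_i-\sigma A_i$ of orders $0,\dots,l-1$ have a unique maximum. Exactly one of the $l$ cyclic shifts of the block lies below the chord, namely the one starting at this maximum. Cyclic shifts preserve the law and the sum of the block. So, given its sum, the block lies below its chord with probability $1/l$.

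For a bounded symmetric function $\Phi$ of the faces we thus have
$$\mathbb E\,\Phi(\text{faces})=\sum_m\ \sum_{l_1+\dots+l_m=n}\frac1{l_1\cdots l_m}\,\mathbb E\Big[\Phi\big((a_r,b_r)_{r\le m}\big);\ \frac{b_1}{a_1}>\dots>\frac{b_m}{a_m}\Big].$$
After summation over the compositions, each of the $m!$ orderings of the slopes gives the same value. The ordering constraint can therefore be replaced by a factor $1/m!$. The choice $\Phi=1$ shows that the weights sum to one. ∎

For (R0), the following lemma is the reflected discrete form of the closure of increasing failure rate laws under convolution [4]. One argument handles both conditions.

**Lemma A.2.** *Let $X,Y$ be independent, positive and integer-valued. If both satisfy (R0), so does $X+Y$. If both satisfy (R1), so does $X+Y$.*

*Proof.* In either case $F_X$ and $F_Y$ are log-concave. For $F_{X+Y}(i)>0$, define a probability law on $\{x:F_X(x)>0\}$ by
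$$Q_i(x)=F_X(x)f_Y(i-x)/F_{X+Y}(i).$$
We claim that $Q_i$ is stochastically nondecreasing in $i$. For an integer $y$,
$$Q_i([y,\infty))=\frac{\sum_xf_X(x)F_Y(i-\max(x,y))}{\sum_xf_X(x)F_Y(i-x)}.$$
This is zero as long as $F_Y(i-y)=0$. Once $F_Y(i-y)>0$, it equals $(F_X(y)+u_i)/(v_i+u_i)$, where
$$u_i=\sum_{x>y}f_X(x)\frac{F_Y(i-x)}{F_Y(i-y)},\qquad v_i=\sum_{x\le y}f_X(x)\frac{F_Y(i-x)}{F_Y(i-y)}\ \ge F_X(y).$$
By log-concavity of $F_Y$, $u_i$ is nondecreasing and $v_i$ is nonincreasing in $i$. The claim follows. The same holds for the laws $Q_i'$ obtained by exchanging $X$ and $Y$.

Now
$$\frac{f_{X+Y}(i)}{F_{X+Y}(i)}=\sum_xQ_i(x)\frac{f_X(x)}{F_X(x)},$$
and, writing $i=x+(i-x)$ in the convolution,
$$\frac{i\,f_{X+Y}(i)}{F_{X+Y}(i)}=\sum_xQ_i(x)\frac{xf_X(x)}{F_X(x)}+\sum_yQ'_i(y)\frac{yf_Y(y)}{F_Y(y)}.$$
Under (R0), respectively (R1), each sum is the mean of a nonincreasing function under a stochastically nondecreasing law. It is therefore nonincreasing in $i$. ∎

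**Lemma A.3.** *If $Y^L\to Y$ in $L^1$ and $\mathbb EY<0$, then the supremum of the random walk with step $Y^L$ converges in distribution to that of the walk with step $Y$.*

*Proof.* Take i.i.d. copies $(Y_k^L,Y_k)$, and let $S_k=Y_1+\dots+Y_k$. For $\eta>0$, the maximal ergodic inequality gives
$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{i\le k}|Y_i^L-Y_i|>\eta\Big)\le\frac{\mathbb E|Y^L-Y|}{\eta}\to0 .$$
Outside this event, the first supremum lies between $\sup_{k\ge0}(S_k-k\eta)$ and $\sup_{k\ge0}(S_k+k\eta)$. Since $S_k/k\to\mathbb EY<0$, both bounds converge almost surely to $\sup_{k\ge0}S_k$ as $\eta\downarrow0$. ∎
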